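# Existence without Convexity Conditions for Constant-Coefficient and Transport Systems with Function-Valued Terminal States

Claude

*Autonomous unpublished manuscript*

A linear system $P(\partial)y=c(t,u(t))$ with constant coefficients on $\mathbb R^d$ is controlled in a bounded open set, and the cost and constraints may involve its entire terminal state. Neustadt's existence theorem, in the form with singular components due to E. J. Balder (*J. Math. Anal. Appl.* **101** (1984), 527–539), is shown to hold for such a system if and only if the complex points where $P(\zeta)$ is not surjective lie in finitely many hyperplanes with real normals. Otherwise, in at least one input channel, a generic relaxed on-off control is the only one that reaches its terminal state. This happens for the heat equation on the whole space and for the wave equation in two or more space dimensions. The existence theorem also holds for uncoupled transport equations with a common control, if their smooth velocities satisfy a constant rank condition almost everywhere. That condition is automatic for analytic velocities and cannot be omitted.

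## 1. INTRODUCTION

Let $T$ be a nonempty bounded open subset of $\mathbb R^d$ and let $X_1,\dots,X_k$ be nowhere vanishing $C^\infty$ vector fields on $T$. Call these fields *regular* if, for every nonempty $S\subset\{1,\dots,k\}$, the span of the $X_i$, $i\in S$, and their iterated brackets has constant dimension near almost every point. Real analytic fields are always regular. A *first integral* is a bounded Borel function on $T$ which is constant along the integral curves of at least one $X_i$. Our positive results come from the following lemma, proved in Section 3.

**FATOU LEMMA.** *Suppose that $X_1,\dots,X_k$ are regular and that $\{f_j\}\subset L_1(T;\mathbb R^m)$ satisfies*

$$\{f_j^-\}\text{ is uniformly integrable},\qquad \sup_j\int_T|f_j|<\infty. \tag{1.1}$$

*Then, after passage to a subsequence, there is $f_*\in L_1(T;\mathbb R^m)$ such that*

$$f_*(t)\text{ is a limit point of }\{f_j(t)\}\text{ for almost every }t, \tag{1.2}$$

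$$\int_T\varphi f_*\le\liminf_j\int_T\varphi f_j\quad\text{for every first integral }\varphi\ge0. \tag{1.3}$$

For the single function $\varphi=1$ this is Fatou's lemma in several dimensions (Schmeidler [22], Balder [1]). Balder [2] derived from that case the existence theorems of Neustadt [19] and Cesari [4], allowing singular components in the sense of McShane [17]. He observed that the method also covers the hyperbolic problem of Suryanarayana [23].

That method handles finitely many linear functionals of the state. The terminal state of a partial differential equation is a function, however, and Lyapunov's convexity theorem fails in infinite dimensions. The exact infinite-dimensional Fatou lemma of Khan and Sagara [13] requires a saturated measure space, which excludes Lebesgue measure. Kingman and Robertson [14] and Knowles [15] reduce Lyapunov's theorem to a noninjectivity condition on every set of positive measure, but this leaves open which equations satisfy the condition. Bang-bang principles under hypotheses on the adjoint trajectories are given by Pouchol, Trélat and Zhang [20]. Gugat and Leugering [7] show that the principle fails for boundary control of a string.

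Our main result, Theorem 2.3, settles the question for distributed control of systems with constant coefficients on $\mathbb R^d$. For a square system it says that existence without convexity holds exactly when $\det P(\zeta)$ is a nonzero constant times a product of factors $a\cdot\zeta-\lambda$, with $a$ real and $\lambda$ complex. For $d=1$ every nonzero polynomial has this form, in agreement with Neustadt's theorem. Theorem 2.6 treats transport equations with variable velocities.

The closest predecessor of the Fatou lemma above is the theorem of Gutmann, Kemperman, Reeds and Shepp [8]. It states that a density with values in $[0,1]$ has the same marginals as an indicator function in any finitely many fixed directions; see also Kemperman [12] and Chen, He, Li and Sun [5]. This corresponds to constant vector fields, where commuting translations supply finite configurations of points with cancelling marginals. Section 3 does without such configurations.

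Throughout, $|E|$ is the Lebesgue measure of $E$ and $1_E$ is its indicator function. Inequalities, lower limits and negative parts of vectors are taken coordinatewise. Functions on $T$ are extended by zero, and

$$\hat g(\zeta)=\int\exp(-\zeta\cdot t)\,g(t)\,dt,\qquad\zeta\in\mathbb C^d,$$

where the dot product is bilinear.

## 2. MAIN RESULTS

By *data* we mean functions $c:T\times\mathbb R^m\to\mathbb R^n$ and $\bar c:T\times\mathbb R^m\to(-\infty,+\infty]^{\bar n}$ with the following properties, where $c_u=c(\cdot,u(\cdot))$ and $\bar c_u=\bar c(\cdot,u(\cdot))$:

$$c,\ \bar c\text{ are Lebesgue}\times\text{Borel measurable}, \tag{2.1}$$

$$Q(t)=\{(c(t,u),\bar\xi)\in\mathbb R^{n+\bar n}:u\in\mathbb R^m,\ \bar\xi\ge\bar c(t,u)\}\text{ is closed a.e.}, \tag{2.2}$$

$$\bar c_u^-\text{ is integrable whenever }u\text{ is measurable and }c_u,\ \bar c_u^+\text{ are integrable}. \tag{2.3}$$

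The function $\bar c$ generates the singular components, and its infinite values express control constraints. A *control* is a measurable $u:T\to\mathbb R^m$ for which $c_u$ and $\bar c_u$ are integrable. A sequence of controls is *tight* if

$$\{c_{u_j}\},\ \{\bar c^-_{u_j}\}\text{ are uniformly integrable},\qquad\sup_j\int_T|\bar c_{u_j}|<\infty. \tag{2.4}$$

The passage from the Fatou lemma to controls follows Balder [2, Theorem 2.2].

**LEMMA 2.1.** *Let $X_1,\dots,X_k$ be regular. Let $b,\bar b$ be bounded measurable matrix functions of sizes $N\times n$ and $N\times\bar n$, where $\bar b$ has nonnegative entries. Every tight sequence has a subsequence $\{u_j\}$ for which some control $u_*$ satisfies*

$$\int_T\varphi\,(bc_{u_*}+\bar b\bar c_{u_*})\le\liminf_j\int_T\varphi\,(bc_{u_j}+\bar b\bar c_{u_j})$$

*for every first integral $\varphi\ge0$. In rows where $\bar b=0$, the limit exists and equality holds for all first integrals.*

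*Proof.* Adjoin the negatives of the rows where $\bar b=0$. It then suffices to prove the inequality. Apply the Fatou lemma to $(c_{u_j},\bar c_{u_j},bc_{u_j}+\bar b\bar c_{u_j})$. By (1.2) and (2.2), the resulting function is $(\xi,\bar\xi,b\xi+\bar b\bar\xi)$ with $(\xi(t),\bar\xi(t))\in Q(t)$ a.e. Aumann's selection theorem [9, Theorem 5.2] gives a measurable $u_*$ with $c_{u_*}=\xi$ and $\bar c_{u_*}\le\bar\xi$. It is a control by (2.3), and (1.3) gives the inequality. Q.E.D.

A *transport hyperplane* is a set $\{\zeta\in\mathbb C^d:a\cdot\zeta=\lambda\}$ with $a\in\mathbb R^d\setminus\{0\}$ and $\lambda\in\mathbb C$. The negative results rest on a uniqueness lemma, related in spirit to John's work [11] on compactly supported Cauchy data.

**LEMMA 2.2.** *Let $W\subset\mathbb C^d$ be an irreducible algebraic set contained in no transport hyperplane. There is a finite set $\mathcal D\subset\mathbb R^d\setminus\{0\}$ with the following property. If $K\subset\mathbb R^d$ is compact, $\nu\cdot K$ is nowhere dense for every $\nu\in\mathcal D$, and $g\in L_1(K)$ satisfies $\hat g|_W=0$, then $g=0$.*

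*Proof.* We use downward induction on $\dim W$. The case $W=\mathbb C^d$ is clear.

Otherwise, consider the real subspace $Z=\{\nu\in\mathbb R^d:W+\mathbb C\nu=W\}$. We have $\dim Z<\dim W$, since equality would make $W$ a translate of $Z+iZ$, which lies in a transport hyperplane. The directions at infinity of $W$, together with zero, form a complex cone of dimension $\dim W$. So this cone contains some $\theta\notin Z+iZ$. Replacing $\theta$ by $i\theta$ if necessary, we have $\nu=\operatorname{Re}\theta\notin Z$.

The closure $W'$ of $W+\mathbb C\nu$ is an irreducible algebraic set of larger dimension than $W$. (For constructible sets the Euclidean and Zariski closures agree.) By induction, it suffices to prove that $\hat g$ vanishes on $W'$ when $\nu\cdot K$ is nowhere dense.

Take $\beta\notin\nu\cdot K$ and write $g=g_++g_-$ according to the sign of $\nu\cdot t-\beta$. We claim that $\hat g_+|_W=0$. After a translation, $\beta=0$ and $\pm\nu\cdot t\ge\delta>0$ on the support of $g_\pm$.

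Fix $\zeta^0\in W$. Any two points of an irreducible projective variety lie on an irreducible curve in it (Mumford [18, Section 6]). Join $\zeta^0$ in this way to the point at infinity determined by $\theta$. Puiseux expansion at that point gives a map

$$\zeta(\sigma)=\sigma\theta+o(|\sigma|)$$

into the curve, holomorphic on a half-plane $\operatorname{Im}\sigma\ge R$. The function

$$F(\sigma)=\hat g_+(\zeta(\sigma))=-\hat g_-(\zeta(\sigma))$$

is of exponential type there. Its first expression as $x\to+\infty$, and its second as $x\to-\infty$, give

$$|F(x+iR)|\le C\exp(-\delta|x|/2).$$

By the Phragmén–Lindelöf principle, $\exp(iC'\sigma)F(\sigma)$ is bounded in the half-plane for large $C'$. A nonzero bounded holomorphic function has a finite logarithmic integral on the boundary, whereas $\int\log|F(x+iR)|\,(1+x^2)^{-1}dx=-\infty$. Thus $F=0$. As the curve is irreducible, $\hat g_+$ vanishes on its whole affine part, including $\zeta^0$. This proves the claim.

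Hence the transform of $\chi(\nu\cdot t)g(t)$ vanishes on $W$ for every step function $\chi$ with jumps outside $\nu\cdot K$. Such functions approximate $r\mapsto\exp(-\lambda r)$ uniformly on $\nu\cdot K$. Therefore $\hat g(\zeta+\lambda\nu)=0$ for all $\zeta\in W$ and $\lambda\in\mathbb C$. Q.E.D.

Now let $P$ be an $n\times l$ matrix of real polynomials in $d$ variables, and consider

$$P(\partial)y=c_u,\qquad\bar y=\int_T\bar c_u.$$

A *terminal map* for $P$ is a bounded linear map $\Lambda$ from $L_1(T;\mathbb R^n)$ into a Banach space $\mathcal Y$ such that

$$g=P(\partial)z\text{ for a compactly supported distribution }z\quad\Longrightarrow\quad\Lambda g=0, \tag{2.5}$$

$$\Lambda g=0\quad\Longrightarrow\quad\hat g(\zeta)\in P(\zeta)\mathbb C^l\text{ for all }\zeta\in\mathbb C^d. \tag{2.6}$$

Every $P$ has one, namely the quotient map by the closure of the sources in (2.5). We check below that the terminal states of the Cauchy and Darboux problems are terminal maps.

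For $v\in\mathbb R^n$ put

$$\mathcal R_v=\{\Lambda(1_Dv):D\subset T\text{ measurable}\},\qquad V_v=\{\zeta:v\notin P(\zeta)\mathbb C^l\}.$$

Thus $\mathcal R_v$ is the attainable set for on-off controls in the channel $v$.

**THEOREM 2.3.** *For any terminal map $\Lambda$ of $P$, the following are equivalent.*

(a) *The set $V=\{\zeta\in\mathbb C^d:\operatorname{rank}P(\zeta)<n\}$ is covered by finitely many transport hyperplanes.*

(b) *For all data, every tight sequence has a subsequence $\{u_j\}$ for which some control $u_*$ satisfies*

$$\Lambda c_{u_j}\to\Lambda c_{u_*}\text{ weakly},\qquad\int_T\bar c_{u_*}\le\lim_j\int_T\bar c_{u_j}.$$

(c) *For all data, and every weakly sequentially lower semicontinuous $e:\mathcal Y\times\mathbb R^{\bar n}\to(-\infty,+\infty]$ which is nondecreasing in its second variable, the Mayer criterion $e(\Lambda c_u,\int_T\bar c_u)$ attains its infimum whenever it has a tight minimizing sequence.*

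(d) *$\mathcal R_v$ is weakly closed for each coordinate vector $v$.*

(e) *$\mathcal R_v$ is convex for each coordinate vector $v$.*

*Moreover, suppose that $V_v$ is not covered by finitely many transport hyperplanes. Then every $\rho$ in a dense $G_\delta$ subset of $L_1(T;[0,1])$ satisfies*

$$\rho'\in L_1(T;[0,1]),\quad\Lambda(\rho'v)=\Lambda(\rho v)\quad\Longrightarrow\quad\rho'=\rho. \tag{2.7}$$

*Proof.* Assume (a), with distinct hyperplanes $a_i\cdot\zeta=\lambda_i$ and $|a_i|=1$. By the Nullstellensatz, some polynomial

$$q(\zeta)=\prod_i(a_i\cdot\zeta-\lambda_i)^r$$

lies in the ideal generated by the $n\times n$ minors of $P$. Cramer's rule gives a polynomial matrix $B$ with $PB=qI$.

Given a tight sequence, pass to a subsequence along which $c_{u_j}$ has a weak $L_1$ limit $g_0$ and $\int\bar c_{u_j}$ converges. Apply Lemma 2.1 to the constant fields $a_i$. Use as rows the coordinates of $\bar c$, and the coordinates of $c$ multiplied by the real and imaginary parts of

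$$(a_i\cdot t)^p\exp(-\lambda_ia_i\cdot t),\qquad0\le p<r.$$

This gives a control $u_*$ satisfying the inequality in (b). Put $g=c_{u_*}-g_0$.

If $\zeta'\cdot a_i=0$, the real and imaginary parts of $\exp(-\zeta'\cdot t)$ are first integrals. Hence $\hat g$ vanishes to order $r$ on each of our hyperplanes, and $\hat g/q$ is entire. By the division theorem [10, Theorem 7.3.2], $g=q(\partial)z_0$ for a compactly supported distribution $z_0$. Thus $g=P(\partial)\operatorname{Re}(B(\partial)z_0)$, and (2.5) gives $\Lambda c_{u_*}=\Lambda g_0$. This proves (b).

Applying (b) to a minimizing sequence gives (c). Next take the data

$$c(t,u)=1_{(0,\infty)}(u)\,v,\qquad\bar c=0,\qquad u\in\mathbb R. \tag{2.8}$$

Every element of $L_1(T;[0,1])$ is the weak limit of a sequence of indicators. So (b) implies that $\mathcal R_v=\{\Lambda(\rho v):0\le\rho\le1\}$. This set is convex and weakly compact, which gives (d) and (e).

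We turn to (2.7). The set $V_v$ is constructible, and some irreducible component $W$ of its closure lies in no transport hyperplane. Let $H$ be the real span of the real and imaginary parts of $\exp(-\zeta\cdot t)$, $\zeta\in W$. By (2.6), a real function $g$ with $\Lambda(gv)=0$ is orthogonal to $H$.

By Lemma 2.2 and the Hahn–Banach theorem, $H$ is dense in $L_1(K)$ for every compact $K\subset T$ whose projections $\nu\cdot K$, $\nu\in\mathcal D$, are nowhere dense. There are such sets with $|T\setminus K|$ arbitrarily small: remove from a large compact subset of $T$ the preimages of a dense open subset of $\mathbb R$ of small measure.

Let $\mathcal U$ be either of the complete metric spaces $L_1(T;[0,1])$ and $L_1(T;\{0,\frac12,1\})$. For $\psi\in L_1(T)$ and $\varepsilon>0$, let $\mathcal O(\psi,\varepsilon)$ consist of those $\rho\in\mathcal U$ for which

$$\int_T\psi(\rho'-\rho)<\varepsilon\quad\text{whenever }0\le\rho'\le1\text{ and }\Lambda(\rho'v)=\Lambda(\rho v).$$

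Its complement is closed, by weak compactness of $L_1(T;[0,1])$.

It is also dense. Given $\rho_0\in\mathcal U$, choose $K$ as above and $h\in H$ with $\int_K|\psi-h|<\varepsilon$. Set $\rho=\rho_0$ on $K$ and $\rho=1_{\{\psi>h\}}$ off $K$. Every competitor $\rho'$ has $(\psi-h)(\rho'-\rho)\le0$ off $K$, so

$$\int_T\psi(\rho'-\rho)=\int_T(\psi-h)(\rho'-\rho)\le\int_K|\psi-h|<\varepsilon.$$

Also $\|\rho-\rho_0\|_1\le|T\setminus K|$. Intersecting over rational $\varepsilon$ and a countable dense set of $\psi$, we obtain by Baire's theorem a dense $G_\delta$ subset of $\mathcal U$ on which (2.7) holds.

Finally, suppose that (a) fails. As $V$ is the union of the $V_v$ over the coordinate vectors, the preceding argument applies to one of them. Choose $\rho$ with values in $\{0,\frac12,1\}$ which satisfies (2.7) and is not an indicator. Then $y_0=\Lambda(\rho v)\notin\mathcal R_v$. But $y_0$ is a weak limit of points of $\mathcal R_v$, and it is the midpoint of two such points. Thus (d) and (e) fail.

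Choose unit functionals $y_p^*$ separating the points of the separable range of $\Lambda$. For the data (2.8), the continuous convex criterion $\sum_p2^{-p}|y_p^*(y-y_0)|$ has infimum zero and does not attain it. Thus (c) fails as well. Q.E.D.

In what follows write $t=(s,x)$, and suppose that $T\subset(0,1)\times\mathbb R^{d-1}$.

**COROLLARY 2.4.** *Let $A$ be a real square polynomial matrix with $|\exp(sA(i\xi))|\le C(1+|\xi|)^C$ for $0\le s\le1$ and real $\xi$. For the Cauchy problem*

$$\partial_sy=A(\partial_x)y+g,\qquad y(0,\cdot)=0,$$

*let $\Lambda g=y(1,\cdot)$, in a Sobolev space $H^{-r}$ with $r$ sufficiently large. Then each of* (b)–(e) *holds if and only if $\det(\zeta_0I-A(\zeta'))$ is a constant times a product of factors $a\cdot\zeta-\lambda$ with $a$ real. Otherwise $\mathcal R_v$ is not norm closed for some coordinate vector $v$.*

*Proof.* The Fourier transform of $\Lambda g$ is

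$$\int_T\exp((1-s)A(i\xi))\exp(-i\xi\cdot x)\,g(s,x)\,ds\,dx.$$

For large $r$, $\Lambda$ is bounded, and by dominated convergence it takes weakly convergent sequences to norm convergent ones. Integration by parts gives (2.5).

If $\Lambda g=0$, analytic continuation shows that the integral vanishes with $i\xi$ replaced by any complex $\zeta'$. Multiplication by left eigenvectors of $A(\zeta')$ then gives (2.6). Now apply Theorem 2.3. Q.E.D.

*Remark* 2.5. Existence without convexity therefore holds for the wave equation on the line. It fails for the wave equation in two or more space dimensions, and for the heat and Klein–Gordon equations in every space dimension. In these examples $V_v=V$ for the usual source channel, so (2.7) applies to it.

For the Darboux problem

$$\partial_1\partial_2y+\alpha\partial_1y+\beta\partial_2y+\gamma y=g$$

on the unit square, with constant coefficients and zero data on the axes, the traces on the other two sides form a terminal map. Indeed, if they vanish, the zero extension of $y$ solves the equation in the plane. Conversely, a compactly supported solution is supported in the closed square [10, Theorem 7.3.2] and equals the continuous forward solution, so its traces vanish. Hence (b)–(e) hold exactly when $\gamma=\alpha\beta$.

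For variable velocities, let $X_i=\partial_s+a_i(s,x)\cdot\nabla_x$, where the $a_i$ are bounded and $C^\infty$ on $\mathbb R^d$. Consider

$$X_iy_i=A_iy_i+B_ic_u,\qquad X_i\bar y_i=\bar A_iy_i+\bar B_i\bar c_u,\qquad i=1,\dots,k, \tag{2.9}$$

with zero initial values. The coefficient matrices are bounded and measurable, and $\bar B_i$ has nonnegative entries. Solutions are defined by integration along almost every characteristic. Denote their values at $s=1$ by $y_i^u,\bar y_i^u$.

**THEOREM 2.6.** *Suppose that $X_1,\dots,X_k$ are regular on $T$, as is the case if the $a_i$ are analytic there. For all data, every tight sequence has a subsequence $\{u_j\}$ for which some control $u_*$ satisfies, for every $i$,*

$$y_i^{u_j}\to y_i^{u_*}\quad\text{weakly in }L_1,$$

$$\int\varphi\,\bar y_i^{u_*}\le\liminf_j\int\varphi\,\bar y_i^{u_j}\quad\text{for all bounded Borel }\varphi\ge0.$$

*In particular, if the functions $y_i^u$ are prescribed and $\bar y_i^u\le g_i$ a.e. is required for given integrable $g_i$, the integral of any coordinate of any $\bar y_i^u$ attains its infimum whenever there is a tight minimizing sequence.*

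*Proof.* Let $p_i(t)$ be the position at time $1$ of the $X_i$-characteristic through $t$. Variation of constants and a change of variables give

$$\int\varphi\,y_i^u=\int_T(\varphi\circ p_i)\,b_ic_u,\qquad\int\varphi\,\bar y_i^u=\int_T(\varphi\circ p_i)(b_i'c_u+\bar b_i\bar c_u).$$

The kernels are bounded and measurable, and $\bar b_i$ is $\bar B_i$ times a positive Jacobian. Since $\varphi\circ p_i$ is a first integral, Lemma 2.1 applies. The last assertion follows by taking a minimizing sequence. Q.E.D.

*Example* 2.7. Regularity cannot be omitted from Theorem 2.6 or from the Fatou lemma, even for $d=k=2$.

Let $T=(0,1)^2$. Let $\{\psi_j\}$ list a countable $L_1$-dense family of step functions, each infinitely often. Choose $f_j\in C_c^\infty(T)$ equal to $\lfloor j\psi_j\rfloor$ off a set of measure at most $4^{-j}$. All these equalities hold on a set $E$ of positive measure. Choose $\varepsilon_0=1$ and $\varepsilon_j>0$ with

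$$\varepsilon_{j-1}/\varepsilon_j\in\mathbb N,\qquad\varepsilon_j\|f_j\|_{C^j}\le4^{-j}\varepsilon_{j-1}.$$

Then $f=\sum_j\varepsilon_jf_j$ is smooth and $|\partial_xf|\le1/3$. The velocities $a_1=0$ and $a_2=-\partial_sf/(1+\partial_xf)$ have $p_1=x$ and $p_2=x+f$.

Let $\varphi_j(x)\in[0,\varepsilon_{j-1})$ be the residue of $x$ modulo $\varepsilon_{j-1}$. On $E$, the first $j-1$ terms of $f$ are multiples of $\varepsilon_{j-1}$. The remaining sum is at most $2\cdot4^{-j}\varepsilon_{j-1}$ in modulus. So on $E$, outside a set of measure at most $4^{1-j}$,

$$\frac{\varphi_j\circ p_2-\varphi_j\circ p_1}{j\varepsilon_j}=\frac1{j\varepsilon_j}\sum_{p\ge j}\varepsilon_pf_p=\psi_j+O(1/j).$$

Removing these exceptional sets for all large $j$ leaves a set $E'\subset E$ of positive measure such that the first integrals span a dense subspace of $L_1(E')$.

In (2.9) take $A_i=0$, $B_1=1$ and $B_2=(1+\partial_xf)^{-1}$, so that $b_1=b_2=1$. A bounded source vanishing off $E'$ is then determined by its terminal state. For $c(t,u)=1_{E'}(t)1_{(0,\infty)}(u)$, the state produced by $\frac121_{E'}$ is a weak limit of attainable states but is not attainable.

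## 3. PROOF OF THE FATOU LEMMA

We verify the noninjectivity condition of [14, 15] in the following form.

**PROPOSITION 3.1.** *Let $X_1,\dots,X_k$ be regular, let $E\subset T$ have positive measure, and let $w:E\to\mathbb R^N$ be bounded and measurable. There is a nonzero $g\in L_\infty(E)$ such that $\int_E\varphi gw=0$ for every first integral $\varphi$.*

*Deduction of the Fatou lemma.* A subsequence of $\{f_j\}$ generates a Young measure $(\delta_t)$. We use two standard facts (see Balder [3]). First, $\delta_t$ is carried a.e. by the set of limit points of $\{f_j(t)\}$. Second,

$$\int_T\!\int\psi(t,\xi)\,d\delta_t(\xi)\,dt\le\liminf_j\int_T\psi(t,f_j(t))\,dt$$

for every Carathéodory integrand $\psi$ such that $\{\psi^-(\cdot,f_j)\}$ is uniformly integrable. Hence $\int_T\int|\xi|\,d\delta_t\,dt<\infty$, and the barycenter of $\delta_t$ satisfies (1.3).

The theorems of Carathéodory and Aumann give measurable limit points $g_1(t),\dots,g_{m+2}(t)$ and a measurable probability vector $\lambda(t)$ such that, with $w_p=(g_p,|g_p|)$,

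$$\int(\xi,|\xi|)\,d\delta_t(\xi)=\sum_p\lambda_p(t)w_p(t).$$

Partition $T$ into countably many sets on which the $w_p$ are bounded. On each piece we follow Lindenstrauss [16]. The probability vectors $\lambda'$ for which $\sum_p(\lambda'_p-\lambda_p)w_p$ annihilates all first integrals form a weak* compact convex set. If two coordinates $\lambda_p',\lambda_q'$ exceed some $\varepsilon>0$ on a set of positive measure, Proposition 3.1 with $w=w_p-w_q$ shows that $\lambda'$ is not extreme. An extreme point therefore selects a single $g_p(t)$ almost everywhere.

Patch these selections into $f_*$. The last coordinate of $w_p$, with $\varphi=1$, shows that $f_*$ is integrable. The other coordinates show that $f_*$ and the barycenter have the same integral against each first integral. This gives (1.2) and (1.3). Q.E.D.

We now prepare the proof of Proposition 3.1. Let $H$ be the linear span of the products of first integrals with coordinates of $w$. If the proposition fails, $H$ is dense in $L_1(E)$. Approximate each member of a countable dense family in $L_2(E)$ almost everywhere by a sequence from $H$. By Egorov's theorem, all these sequences converge uniformly on one subset $E'$ of positive measure, so $H$ is dense in $L_2(E')$. It therefore suffices to prove that

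$$H\text{ is not dense in }L_2(E)\text{ for any }E\text{ of positive measure}. \tag{3.1}$$

We may shrink $E$, and assume that $E$ and $w$ are Borel, with $|w|\le1$.

The letter $S$ will denote a nonempty subset of $\{1,\dots,k\}$. Choose a density point $t_0$ of $E$ near which the Lie algebra generated by $\{X_i:i\in S\}$ has constant rank $d_S$, for every $S$. The Frobenius theorem gives coordinates $(\pi_S,\sigma_S)\in\mathbb R^{d-d_S}\times\mathbb R^{d_S}$ near $t_0$ in which its integral manifolds are the fibers of $\pi_S$.

Let $\Omega$ be a small closed ball about $t_0$, and assume $E\subset\Omega$. An *$S$-leaf* $\ell$ is a fiber of $\pi_S$ in $\Omega$. Fubini's theorem in these coordinates writes Lebesgue measure as $d\mu_\ell\,d\ell$; when $d_S=d$, $d\ell$ is a unit point mass. For $\Omega$ small enough:

- all the measures $\mu_\ell$ and $d\ell$ have mass at most one;
- on $\Omega$, each first integral of $X_i$ is a function of $\pi_{\{i\}}$;
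- if $S'\subset S$, then $\pi_S$ is a submersion composed with $\pi_{S'}$, so operators acting along $S'$-leaves decompose as direct integrals over $S$-leaves.

Let $\mathcal K_S(C)$ be the class of operators

$$Kf(t)=\int\kappa(t,t')f(t')\,d\mu_\ell(t'),\qquad|\kappa|\le C,$$

where $\ell$ is the $S$-leaf through $t$ and $\kappa$ is Borel. Write $I_S$ for the operator with $\kappa=1$. Members of $\mathcal K_S(C)$ have norm at most $C$ on every $L_p(\Omega)$, and Hilbert–Schmidt norm at most $C$ on each $S$-leaf. The class is stable under adjoints, and under multiplication on either side by $\mathcal K_{S'}(1)$ for $S'\subset S$.

A *word* is a finite sequence $(S_1,\dots,S_n)$. It is *full* if it splits into $d+1$ consecutive nonempty blocks, each with the same union as the whole word. A word of length $(d+1)^p$ whose union has at most $p$ elements contains a full consecutive subword. To see this, cut it into $d+1$ equal blocks and, if one has a smaller union, use induction. Put $L=4(d+1)^k$.

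The first half of the next proof is a version of the finite type argument of Christ, Nagel, Stein and Wainger [6].

**LEMMA 3.2.** *If $\Omega$ is small enough, then for every word $(S_1,\dots,S_n)$ with union $S$ and every $\theta>0$ there is $C$ with the following properties.*

(i) *If the word is full and $n\le L$, then $I_{S_1}\cdots I_{S_n}f\le\theta+CI_Sf$ everywhere on $\Omega$, for all Borel $f$ with $0\le f\le1$.*

(ii) *Every product $K_1\cdots K_n$ with $K_p\in\mathcal K_{S_p}(1)$ is within $\theta$ of $\mathcal K_S(C)$ in the $L_2$ operator norm.*

*Proof.* First consider one of the finitely many full words with $n\le L$. Put $\Phi_0(t)=t$. Let $\Phi_p(t,s_1,\dots,s_p)$ be obtained from $\Phi_{p-1}$ by adding $s_p$ to the coordinate $\sigma_{S_p}$.

Fix $t=t_0$ and replace functions of $s$ by their Taylor series at zero. Let $r_p$ be the rank of $\partial\Phi_p/\partial s$ over the quotient field of the formal power series. Call a vector field $X$ *tangent at stage $p$* if adjoining the column $X\circ\Phi_p$ does not raise this rank. Equivalently, $X\circ\Phi_p=\xi\Phi_p$ for a vector field $\xi$ in the variables $s$ with coefficients in that quotient field. The chain rule gives $[X,X']\circ\Phi_p=[\xi,\xi']\Phi_p$, so tangency is preserved by brackets.

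The $X_i$ with $i\in S_p$ are tangent at stage $p$. Setting $s_p=0$ in the minors shows that $r_{p-1}\le r_p$, and that in case of equality tangency at stage $p$ implies tangency at stage $p-1$. One of the $d+1$ blocks does not raise the rank. At the stage preceding that block, all $X_i$, $i\in S$, and all their brackets are tangent. Hence $r_n\ge d_S$.

Since $\pi_S\circ\Phi_n=\pi_S(t)$, some minor $J(t,s)$ of order $d_S$ of $\partial(\sigma_S\circ\Phi_n)/\partial s$ has an $s$-derivative which is nonzero at $(t_0,0)$. It stays nonzero for $t$ near $t_0$ and $s$ in a closed ball $\Sigma$ about zero. For each such $t$ the zeros of $J(t,\cdot)$ in $\Sigma$ lie in countably many hypersurfaces, so they form a null set. The measure of $\{s\in\Sigma:|J(t,s)|\le\delta\}$ is upper semicontinuous in $t$. By Dini's argument it tends to zero with $\delta$, uniformly for $t$ near $t_0$.

For small $\Omega$ we have

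$$K_1\cdots K_nf(t)=\int_\Sigma\kappa(t,s)f(\Phi_n(t,s))\,ds,$$

with $\kappa$ bounded independently of the $K_p$. Cover the compact set $\{|J|\ge\delta\}$ by finitely many coordinate patches and change variables. This shows that its contribution belongs to some $\mathcal K_S(C)$. The remainder has arbitrarily small norm on bounded functions. It is dominated by $I_{S_1}\cdots I_{S_n}$, so its $L_1$ norm is at most one, and by interpolation its $L_2$ norm is small. This proves (i) and (ii) for these words, and fixes $\Omega$.

Now let $K=K_1K_2$ correspond to any word of length two. Then $(K^*K)^{d+1}$ corresponds to a full word of length $4(d+1)\le L$. By the spectral theorem,

$$K\bigl[1-(1-(K^*K)^{d+1})^p\bigr]\to K\qquad(p\to\infty),$$

uniformly in $K$. Every term on the left contains the factor $(K^*K)^{d+1}$, and its other factors preserve $\mathcal K_S(C)$. This proves (ii) for $n=2$. The general case follows by induction on $n$. Q.E.D.

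The next lemma enlarges a small set so that every leaf is either removed entirely or loses little.

**LEMMA 3.3.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a map $B\mapsto B^\varepsilon$ of Borel subsets of $\Omega$, monotone and commuting with increasing countable unions, such that $B\subset B^\varepsilon$, $|B^\varepsilon|\le C_\varepsilon|B|$, and*

$$\mu_\ell(B^\varepsilon)\le\varepsilon\quad\text{for every leaf }\ell\text{ not contained in }B^\varepsilon.$$

*Proof.* Let $\mathcal W$ be the finite set of words of length less than $L$, including the empty word, with $S_{p+1}\not\subset S_p$ for all $p$. For $\omega=(S_1,\dots,S_n)$ put $\beta_\omega=I_{S_n}\cdots I_{S_1}1_B$. Write $\omega\prec\omega'$ if the sequence of cardinalities of the letters of $\omega$, padded with zeros, is lexicographically smaller than that of $\omega'$.

Suppose that $\omega\in\mathcal W$ is empty or that $S$ is not contained in its last letter. We claim that some $\omega'\in\mathcal W$ with $\omega\prec\omega'$ satisfies, for every $\theta>0$,

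$$I_S\beta_\omega\le\theta+C(\theta)\beta_{\omega'}, \tag{3.2}$$

with $C(\theta)$ independent of $B$.

If $(\omega,S)$ has length less than $L$, take this word for $\omega'$. Otherwise it contains a full consecutive subword $(S_p,\dots,S_q)$, with $q>p$. Replace that subword by its union $S'$, which strictly contains $S_p$. Then delete the immediately following letters for as long as they are contained in $S'$. The result belongs to $\mathcal W$ and succeeds $\omega$. Lemma 3.2(i), applied to the reversed subword, and the inequality $I_{S''}I_{S'}\le I_{S'}$ for $S''\subset S'$ give (3.2).

Using (3.2), choose $\varepsilon_\omega\in(0,1)$ in increasing order of $\omega$ so that, for each triple $\omega,S,\omega'$ above,

$$\beta_{\omega'}(t)\le\varepsilon_{\omega'}\quad\Longrightarrow\quad I_S\beta_\omega(t)\le\varepsilon\varepsilon_\omega/\#\mathcal W.$$

Define $B^\varepsilon=\bigcup_\omega\{\beta_\omega>\varepsilon_\omega\}$. The empty word gives $B\subset B^\varepsilon$, and Chebyshev's inequality gives the bound on $|B^\varepsilon|$. The map is monotone, and it commutes with increasing unions by monotone convergence.

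Let an $S$-leaf contain a point outside $B^\varepsilon$. If $S$ is contained in the last letter of $\omega$, then $\beta_\omega$ is constant on the leaf, which therefore misses $\{\beta_\omega>\varepsilon_\omega\}$. Otherwise the leaf meets that set in measure at most $\varepsilon/\#\mathcal W$, by Chebyshev's inequality. Sum over $\omega$. Q.E.D.

Let $Y_i=L_2(d\ell;\mathbb R^N)$ over the $\{i\}$-leaves, and let $Y_S=\bigoplus_{i\in S}Y_i$. For Borel $F\subset E$ define

$$R_S^F\phi=1_F\sum_{i\in S}w\cdot(\phi_i\circ\pi_{\{i\}}),\qquad G_S^F=(R_S^F)^*R_S^F.$$

Then $0\le G_S^F\le k$, and $G_S^F$ increases with $F$. These operators decompose over the $S$-leaves.

We use the following elementary fact. If $G\ge0$, $\Pi$ is a spectral projection of $G$ for a subset of $[\lambda,\infty)$ with $\lambda>0$, and $\Pi'$ is an orthogonal projection with $\Pi'G\Pi'\le\eta$, then $\lambda\Pi\le G$ gives

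$$\|\Pi'\Pi\|^2\le\eta/\lambda. \tag{3.3}$$

**LEMMA 3.4.** *Let $\eta,\gamma>0$ and $F'\subset F$. Suppose that, for every $i$, each $\{i\}$-leaf meeting $F'$ has $\mu_\ell(F\setminus F')\le\gamma/(8k)$. Then every unit vector $\phi$ in the spectral subspace of $G_S^{F'}$ for $[4\eta,\gamma/8]$ satisfies*

$$\|1_{(\eta,\gamma)}(G_S^F)\phi\|^2\ge\tfrac12.$$

*The same holds on almost every $S$-leaf.*

*Proof.* As $\phi$ is orthogonal to $\ker G_S^{F'}$, each $\phi_i$ vanishes on the leaves with $\mu_\ell(F')=0$. Thus $\|R_S^{F\setminus F'}\phi\|^2\le\gamma/8$, and $\langle G_S^F\phi,\phi\rangle\le\gamma/4$. The spectral measure of $\phi$ for $G_S^F$ therefore gives mass at most $1/4$ to $[\gamma,\infty)$. By (3.3) and $G_S^{F'}\le G_S^F$, it gives mass at most $1/4$ to $[0,\eta]$. The proof on a leaf is identical. Q.E.D.

Call a sequence of Borel sets $E_j\subset E$ *good for $S$* if there are $\gamma>0$ and positive $\eta_j\to0$ such that $G_S^{E_j}$ has no spectrum in $(\eta_j,\gamma)$.

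**LEMMA 3.5.** *Some sequence with $\inf_j|E_j|>0$ is good for every $S$.*

*Proof.* Start with $E_j=E$ and treat the sets $S$ in order of cardinality. Suppose that $|E_j|\ge\alpha>0$ and that $\{E_j\}$ is good for all sets preceding $S$, with common constants $\gamma,\eta_j$. At the first step take $\gamma=1$ and $\eta_j=1/j$. We may pass to subsequences throughout. Put

$$\Pi_j=1_{(\sqrt{\eta_j},\,\gamma/2)}(G_S^{E_j}).$$

*Step 1. For large $j$, the rank of $\Pi_j$ on almost every $S$-leaf is at most a constant $D$.*

If $\#S=1$, take $D=N$. Otherwise we use an inclusion–exclusion argument modelled on the cluster expansions of many-body spectral theory [21, Section XIII.5]. Suppress the superscript $E_j$. For continuous $\chi$ on $[0,k]$ put

$$\Delta(\chi)=\sum_{\emptyset\ne S'\subset S}(-1)^{\#(S\setminus S')}\chi(G_{S'}),$$

where $\chi(G_{S'})$ is formed in $Y_{S'}$ and extended by zero to $Y_S$.

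Write $R_i=R_{\{i\}}$ and $\Theta_i=R_iR_i^*\in\mathcal K_{\{i\}}(1)$. Then $\Delta(1)=0$, and for $n\ge1$

$$\Delta(\lambda^n)=\sum_{\{i_0,\dots,i_n\}=S}R_{i_0}^*\Theta_{i_1}\cdots\Theta_{i_{n-1}}R_{i_n}.$$

The operators $[1-(1-\Theta_i)^p]R_i$ tend to $R_i$ in norm, uniformly in $j$. Substituting them at both ends produces products containing every $\Theta_i$, $i\in S$. So Lemma 3.2(ii) and the Weierstrass theorem show that $\Delta(\chi)$ is within $1/4$ of a decomposable operator $K$ whose Hilbert–Schmidt norm on each leaf is at most some $C(\chi)$, independent of $j$.

Choose $\chi=1$ on $[0,\gamma/2]$ and $\chi=0$ on $[\gamma,\infty)$. For large $j$ and $S'\ne S$, $\chi(G_{S'})$ is the spectral projection for $[0,\eta_j]$. By (3.3), $\|\chi(G_{S'})\Pi_j\|\le\eta_j^{1/4}$. Since $\chi(G_S)\Pi_j=\Pi_j$, we get $\|K\phi\|\ge\|\phi\|/2$ on the range of $\Pi_j$ for large $j$. Thus $D=4C(\chi)^2$ will do.

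*Step 2. A penalized maximization.*

Choose constants, in this order, by

$$\varepsilon=\frac{\gamma}{32k},\qquad M>\frac{4C_\varepsilon D}{\alpha},\qquad\tau=\min\Bigl(\varepsilon,\frac1{16M}\Bigr),\qquad\delta=\frac{\alpha}{64C_\tau}.$$

For $a>0$ and $F\subset E_j$, define the following trace on the $S$-leaf $\ell$, taking a Borel version in $\ell$:

$$\Psi_a(F,\ell)=\operatorname{tr}_\ell\bigl(\Pi_j\,a(a+G_S^F)^{-1}\bigr)\in[0,D].$$

It increases with $a$, and it increases when $F$ decreases. It is continuous along decreasing sequences of sets, because the operators then converge strongly and $\Pi_j$ has finite rank on the leaf. Put

$$\mathcal J_j(a,B)=\int\Psi_a(E_j\setminus B^\varepsilon,\ell)\,d\ell-M|B|,\qquad\mathcal J_j(a)=\sup_B\mathcal J_j(a,B)\in[0,D].$$

Along a subsequence, $\mathcal J_j(a)$ converges for every rational $a>0$ to a nondecreasing function $\mathcal J(a)$. Fix a rational $a$ with $\mathcal J(a)<\mathcal J(0+)+\delta/2$. Choose $a_j\le a$ tending to zero so slowly that $\liminf_j\mathcal J_j(a_j)\ge\mathcal J(0+)$. For each large $j$ there is then a set $B$ with

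$$\mathcal J_j(a_j,B)\ge\max\{0,\ \mathcal J_j(a)-\delta\}. \tag{3.4}$$

In particular $|B|\le D/M$, so $|B^\varepsilon|\le\alpha/4$.

*Step 3. Removal of the leaves on which the trace increases.*

Fix such a $j$ and start with $Z_0=\emptyset$. Given $Z_p$, let

$$F_p=E_j\setminus(B^\varepsilon\cup Z_p^\tau).$$

Let $U_p$ be the union of the $S$-leaves for which

$$\mu_\ell(F_p)>0,\qquad\Psi_a(F_p,\ell)>\Psi_{a_j}(F_0,\ell)+\tfrac18,$$

and put $Z_{p+1}=Z_p\cup U_p$. No leaf is selected twice. Let $Z=\bigcup_pZ_p$, and let $\beta$ be the $d\ell$-measure of all selected leaves.

To estimate $\beta$, consider

$$B'=B\cup\bigcup_p(U_p\cap Z_p^\tau).$$

A leaf in $U_p$ is not contained in $Z_p^\tau$, so Lemma 3.3 gives $|B'|\le|B|+\tau\beta$. On such a leaf, $E_j\setminus(B')^\varepsilon$ is contained in $F_p$. On every other leaf it is contained in $F_0$. Monotonicity of $\Psi$ now gives

$$\mathcal J_j(a)\ge\mathcal J_j(a,B')\ge\mathcal J_j(a_j,B)+\beta/8-M\tau\beta.$$

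By (3.4), $\beta\le16\delta$, and hence $|Z^\tau|\le\alpha/4$. Therefore

$$E_j'=\bigcap_pF_p=E_j\setminus(B^\varepsilon\cup Z^\tau)$$

has measure at least $\alpha/2$.

*Step 4. The sequence $\{E_j'\}$ is good for $S$ and its predecessors.*

Every leaf meeting $E_j'$ has $\mu_\ell(E_j\setminus E_j')\le2\varepsilon=\gamma/(16k)$. For a predecessor $S'$, Lemma 3.4 therefore excludes spectrum of $G_{S'}^{E_j'}$ from $(4\eta_j,\gamma/8)$.

On an $S$-leaf with $\mu_\ell(E_j')=0$, the operator $G_S^{E_j'}$ vanishes. The other leaves were never selected. On almost all of them, continuity and monotonicity give

$$\Psi_a(E_j',\ell)-\Psi_{a_j}(E_j',\ell)\le\tfrac18. \tag{3.5}$$

The function $a/(a+\lambda)-a_j/(a_j+\lambda)$ is nonnegative for $\lambda\ge0$, and it is at least $1/2$ on $[3a_j,a/3]$. Suppose that, on such a leaf, $G_S^{E_j'}$ had spectrum in

$$\bigl(\max\{3a_j,4\sqrt{\eta_j}\},\ \min\{a/3,\gamma/16\}\bigr).$$

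A unit vector $\phi$ in the corresponding spectral subspace would satisfy $\|\Pi_j\phi\|^2\ge1/2$, by Lemma 3.4 with parameters $\sqrt{\eta_j}$ and $\gamma/2$. The left side of (3.5) would then be at least $1/4$, a contradiction.

So this interval is free of spectrum on almost every leaf, and hence globally. Its left endpoint tends to zero and its right endpoint is fixed. Q.E.D.

*Proof of Proposition* 3.1. Take the sequence from Lemma 3.5, with $S=\{1,\dots,k\}$ and constants $\gamma,\eta_j$. Cover $\Omega$ by finitely many cubes $U$ so small that $I_{\{i\}}1_U\le\gamma/(4k)$ for all $i$. For one of them, $|U\cap E_j|\ge\alpha'>0$ along a subsequence.

Put $h_j=1_{U\cap E_j}$ and $\Theta=R_S^{E_j}(R_S^{E_j})^*$. Then

$$\langle\Theta h_j,h_j\rangle\le\sum_i\int h_j\,I_{\{i\}}1_U\le\frac\gamma4\|h_j\|^2.$$

The operators $\Theta$ and $G_S^{E_j}$ have the same nonzero spectrum. Thus $\Pi=1_{[0,\eta_j]}(\Theta)$ satisfies $\|\Pi h_j\|^2\ge3\alpha'/4$ and $\|\Pi R_S^{E_j}\|\le\sqrt{\eta_j}$. For every $\phi\in Y_S$,

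$$\|1_U-R_S^E\phi\|_{L_2(E)}\ge\|\Pi(h_j-R_S^{E_j}\phi)\|\ge\sqrt{3\alpha'/4}-\sqrt{\eta_j}\,\|\phi\|.$$

Letting $j\to\infty$, we find that $1_U$ has positive distance from the range of $R_S^E$. That range contains $H$, which proves (3.1). Q.E.D.

## 4. EPILOGUE

Linearity in the state suffices for existence without convexity when finitely many terminal quantities are involved. For the entire terminal state of a system with constant coefficients on $\mathbb R^d$, Theorem 2.3 shows that the deciding property is algebraic: the terminal state must be recoverable from finitely many weighted integrals along each line of finitely many parallel families. Systems with lateral boundary conditions, for which (2.6) can fail, and coupled systems with variable coefficients are not classified here.

## REFERENCES

1. E. J. Balder, A unifying note on Fatou's lemma in several dimensions, *Math. Oper. Res.* **9** (1984), 267–275.
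2. E. J. Balder, Existence results without convexity conditions for general problems of optimal control with singular components, *J. Math. Anal. Appl.* **101** (1984), 527–539.
3. E. J. Balder, Lectures on Young measure theory and its applications in economics, *Rend. Istit. Mat. Univ. Trieste* **31**, Suppl. 1 (2000), 1–69.
4. L. Cesari, An existence theorem without convexity conditions, *SIAM J. Control* **12** (1974), 319–331.
5. Y.-C. Chen, W. He, J. Li and Y. Sun, Equivalence of stochastic and deterministic mechanisms, *Econometrica* **87** (2019), 1367–1390.
6. M. Christ, A. Nagel, E. M. Stein and S. Wainger, Singular and maximal Radon transforms: Analysis and geometry, *Ann. of Math.* **150** (1999), 489–577.
7. M. Gugat and G. Leugering, $L^\infty$-norm minimal control of the wave equation: On the weakness of the bang-bang principle, *ESAIM Control Optim. Calc. Var.* **14** (2008), 254–283.
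8. S. Gutmann, J. H. B. Kemperman, J. A. Reeds and L. A. Shepp, Existence of probability measures with given marginals, *Ann. Probab.* **19** (1991), 1781–1797.
9. C. J. Himmelberg, Measurable relations, *Fund. Math.* **87** (1975), 53–72.
10. L. Hörmander, "The Analysis of Linear Partial Differential Operators I," Springer, Berlin, 1983.
11. F. John, Non-admissible data for differential equations with constant coefficients, *Comm. Pure Appl. Math.* **10** (1957), 391–398.
12. J. H. B. Kemperman, On sets that are uniquely determined by a restricted set of integrals, *Trans. Amer. Math. Soc.* **322** (1990), 417–458.
13. M. A. Khan and N. Sagara, Weak sequential convergence in $L^1(\mu,X)$ and an exact version of Fatou's lemma, *J. Math. Anal. Appl.* **412** (2014), 554–563.
14. J. F. C. Kingman and A. P. Robertson, On a theorem of Lyapunov, *J. London Math. Soc.* **43** (1968), 347–351.
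15. G. Knowles, Lyapunov vector measures, *SIAM J. Control* **13** (1975), 294–303.
16. J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, *J. Math. Mech.* **15** (1966), 971–972.
17. E. J. McShane, Relaxed controls and variational problems, *SIAM J. Control* **5** (1967), 438–485.
18. D. Mumford, "Abelian Varieties," Oxford Univ. Press, London, 1970.
19. L. W. Neustadt, The existence of optimal controls in the absence of convexity conditions, *J. Math. Anal. Appl.* **7** (1963), 110–117.
20. C. Pouchol, E. Trélat and C. Zhang, Constructive reachability for linear control problems under conic constraints, arXiv:2405.07684, 2024.
21. M. Reed and B. Simon, "Methods of Modern Mathematical Physics IV: Analysis of Operators," Academic Press, New York, 1978.
22. D. Schmeidler, Fatou's lemma in several dimensions, *Proc. Amer. Math. Soc.* **24** (1970), 300–306.
23. M. B. Suryanarayana, Existence theorems for optimization problems concerning linear, hyperbolic partial differential equations without convexity conditions, *J. Optim. Theory Appl.* **19** (1976), 47–61.
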